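\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{definition*}{Definition}
\newtheorem*{assumption*}{Standing Assumption}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\hess}{Hess}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\cO}{\mathcal O}
\newcommand{\bbR}{\mathbb R}
\newcommand{\lmin}{\lambda_{\min}}

\title{Second-Order Stationarity at the First-Order Price:\\ Sharp Exponents in Higher-Order Riemannian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gutman and Lobo proved that $p$-th order Riemannian adaptive regularization ($p$-RAR) reaches an $(\epsilon_1,\epsilon_2)$-stationary point in $\cO(\epsilon_1^{-(p+1)/p}+\epsilon_2^{-(p+1)/(p-1)})$ iterations. This paper determines the exact exponents for runs that stay in a compact set. They depend on the smoothness $k\ge p+1$ of the objective and on the largest nullity $m$ of its Hessian at a critical point, and not on the dimension. For $2\le m\le k$, the second-order exponent is $\frac1{p-1}+\frac1{k-2}+\frac{p(m-2)}{(p-1)(k-1)}$. The proof rests on a new covering theorem for approximate saddle points. We then beat this exponent. When $m\le k$, one random linear perturbation of the objective lowers the second-order exponent to the first-order one. For every $C^\infty$ objective on a compact manifold and every $\xi>0$, the perturbed method finds an $(\epsilon,\epsilon)$-stationary point in $\cO(\epsilon^{-1/p-\xi})$ expected iterations. For $p=3$, the exponent falls from $2$ to $1/3+\xi$.
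\end{abstract}

\section{Introduction}

We study the nonconvex problem
\[
\min_{x\in\cM}f(x)
\]
on a Riemannian manifold $\cM$, given an oracle for the derivatives of $f$ through order $p$. The goal is an \emph{$(\epsilon_1,\epsilon_2)$-stationary point}, meaning that $\|\grad f(x)\|\le\epsilon_1$ and $\lmin[\hess f(x)]\ge-\epsilon_2$. Gutman and Lobo \cite[Theorems 3.4 and 3.6]{GL} showed that their $p$-RAR method needs at most
\begin{equation}\label{eq:old}
\cO\left(\epsilon_1^{-\frac{p+1}{p}}+\epsilon_2^{-\frac{p+1}{p-1}}\right)
\end{equation}
iterations. They verify their hypotheses when $f\in C^{p+1}$ and the iterates lie in a compact set, as happens on Stiefel and Grassmann manifolds. This setting raises two questions:
\begin{quote}
\emph{What are the true exponents of $p$-RAR on compact sets? Must second-order stationarity cost more than first-order stationarity?}
\end{quote}
We answer the first question for every integer order of smoothness $k\ge p+1$. We answer the second in the negative whenever the Hessian has nullity at most $k$ at critical points, which includes all $C^\infty$ objectives.

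The bound \eqref{eq:old} extends the Euclidean bounds of \cite{Birgin,CGT} and the Riemannian bound of \cite{Agarwal} for $p=2$. Its first term matches the lower bound of \cite{Carmon}, whose hard instances grow in dimension as the tolerance shrinks. For a fixed objective, Gratton, Sim, and Toint \cite{GST} replace $\cO$ by $o$ in the Euclidean bounds. They give an example, with unbounded iterates, that comes arbitrarily close to the classical exponent, and they ask whether specific methods admit further refinement. Faster rates are known under a Kurdyka--\L ojasiewicz inequality \cite{ABS,Josz}, but even $C^\infty$ functions need not satisfy one.

A separate line of work lowers the first-order exponent in fixed dimension by sampling grids or separating hypersurfaces \cite{Vavasis,ZSS,SunBao}. The resulting exponents depend on the ambient dimension. They can be smaller than ours when the Hessian nullity is comparable to that dimension. Our methods keep the $p$-RAR iteration, with one oracle call per step, and our exponents involve only the nullity. Our constants do depend on the objective and the dimension, so there is no conflict with \cite{Carmon}.

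\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lccc}
\toprule
Objective & $p$-RAR \cite{GL} & $p$-RAR, exact (this paper) & Tilted (this paper)\\
\midrule
$C^{p+1}$, $2\le m\le p+1$ & $\frac{p+1}{p-1}$ & $\frac m{p-1}$ & $\frac mp$\\
$C^k$, $2\le m\le k$ & $\frac{p+1}{p-1}$ & $\frac1{p-1}+\frac1{k-2}+\frac{p(m-2)}{(p-1)(k-1)}$ & $\frac1p+\frac{m-1}{k-1}$\\
$C^\infty$, any $m\ge2$ & $\frac{p+1}{p-1}$ & $\frac1{p-1}$ & $\frac1p$\\
\bottomrule
\end{tabular}
\caption{Exponent of $1/\epsilon$, up to an arbitrarily small loss, for finding an $(\epsilon,\epsilon)$-stationary point on a compact set. Here $m$ bounds the Hessian nullity at critical points.}
\end{table}

\subsection{Contributions Summary \& Paper Outline}

Section~\ref{sec:notation} fixes notation and defines the exponents $E_1$ and $E_2$. The theory then comes in three parts.
\begin{itemize}
\item \underline{Upper Bounds for $p$-RAR} (Section~\ref{sec:upper}): Theorems~\ref{thm:first} and~\ref{thm:second} replace \eqref{eq:old} by $\cO(\epsilon_1^{-E_1}+\epsilon_2^{-E_2})$, for the unchanged method and any retraction. We use Yomdin's theory of near-critical values \cite{Yomdin,YC} and the reduction to the kernel familiar from the Sard--Smale theorem \cite{Smale}. The second-order exponent needs a further ingredient, the Saddle Covering Theorem (Theorem~\ref{thm:saddle}).

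\item \underline{A Random Tilt} (Section~\ref{sec:tilt}): Theorem~\ref{thm:tilt} lowers $E_2$ to $E_1$ when $m\le k$. The idea that a generic linear perturbation makes a function Morse is classical \cite{GP}. We bound the length of the entire run on the perturbed function. Unlike perturbed gradient methods \cite{CB}, the method uses randomness only once and never perturbs an iterate.

\item \underline{Matching Lower Bounds} (Section~\ref{sec:lower}): Theorem~\ref{thm:lower} shows that $E_1$, and $E_2$ for $m\ge2$, are exact for $p$-RAR on every manifold of dimension at least $m$. The construction borrows the self-similarity of Whitney's function that is not constant on an arc of critical points \cite{Whitney}.
\end{itemize}
Section~\ref{sec:conclusion} lists open problems.

\section{Notation}\label{sec:notation}

Let $\cM$ be a smooth $n$-dimensional Riemannian manifold without boundary, and let $R:\cT\cM\to\cM$ be a smooth retraction. We impose no order condition on $R$. The pullback of $f$ at $x$ is $\hat f_x=f\circ R|_{\cT_x\cM}$. The symbols $\nabla$ and $D^j$ denote ordinary derivatives in a vector space or a chart.

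\begin{assumption*}
The objective satisfies $f\in C^k(\cM)$ for an integer $k\ge p+1$. The set $\cX\subseteq\cM$ is compact. The integer $m\ge1$ satisfies $\dim\ker\hess f(z)\le m$ at every critical point $z\in\cX$.
\end{assumption*}

\noindent The last condition always holds with $m=n$. Our exponents are
\begin{gather*}
E_1=\frac1p+\min\left\{1,\frac{m-1}{k-1}\right\},\\
E_2=\begin{cases}
\frac1{p-1},&m=1,\\[2pt]
\frac1{p-1}+\frac1{k-2}+\frac{p(m-2)}{(p-1)(k-1)},&2\le m\le k,\\[2pt]
\frac{p+1}{p-1},&m>k,
\end{cases}
\end{gather*}
where $E_2$ is defined for $p\ge2$. They never exceed the exponents in \eqref{eq:old}, and both are strictly smaller when $m<k$.

The letters $c$ and $C$ denote positive constants that may change between occurrences. In Sections~\ref{sec:upper} and~\ref{sec:tilt}, they may depend on $f$, $\cX$, the geometry, and the parameters of the method, but not on the tolerances or the run.

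\subsection{Covering Numbers and Polynomials}

We write $\Cov(S,h)$ for the least number of open balls of radius $h$ that cover $S$. Within a compact set and for small $h$, multiplying $h$ by a constant or passing to a chart changes $\Cov$ by at most a constant factor. We use two published facts. The first is due to Yomdin \cite{Yomdin}, \cite[Chapter 1]{YC}. The second is the entropy bound for semialgebraic sets \cite[Chapter 5]{YC}, applied to a graph.

\begin{proposition}[Polynomial Covering Bounds]\label{prop:poly}
Fix $n$, a degree $D$, and $A\ge1$. There is $C=C(n,D,A)$ such that the following hold.
\begin{enumerate}
\item If $P:\bbR^n\to\bbR$ is a polynomial of degree at most $D$, $\mathcal B$ is a ball of radius $\ell$, and $t>0$, then $\{P(x):x\in\mathcal B,\ \|\nabla P(x)\|\le t\}$ is covered by $C$ intervals of length $t\ell$.
\item If $P:\bbR^n\to\bbR^n$ is a polynomial map of degree at most $D$ and $0<\sigma\le1$, then $\{(x,P(x)):\|x\|\le A,\ \|P(x)\|\le A\}$ is covered by $C\sigma^{-n}$ balls of radius $\sigma$.
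\end{enumerate}
\end{proposition}

\section{Sharp-Rate Theory, Part I: Upper Bounds for $p$-RAR}\label{sec:upper}

This section proves the improved bounds for $p$-RAR. The idea is to count the steps of each length separately. A short step lands at a nearly critical point, and only a limited number of such steps can land in one small ball. It then remains to cover the possible landing points by balls.

We first recall the method of \cite{GL}. Its parameters satisfy $\theta>0$, $0<\alpha_{\min}\le\alpha_0$, $0<\eta_1\le\eta_2<1$, and $0<\gamma_1<1<\gamma_2<\gamma_3$. Let $T_i$ be the Taylor polynomial of degree $p$ of $\hat f_{x_i}$ at $0$, and set $\Phi_i(v)=T_i(v)+\frac{\alpha_i}{p+1}\|v\|^{p+1}$. Iteration $i$ has three parts.
\begin{enumerate}
\item Choose $v_i\in\cT_{x_i}\cM$ with
\begin{equation}\label{eq:model}
\Phi_i(v_i)\le\Phi_i(0),\qquad \|D\Phi_i(v_i)\|\le\theta\|v_i\|^p,\qquad \lmin[D^2\Phi_i(v_i)]\ge-\theta\|v_i\|^{p-1}.
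\end{equation}
The last condition is imposed only in \emph{second-order mode}, which requires $p\ge2$.
\item Compute $\rho_i=[f(x_i)-f(R(v_i))]/[f(x_i)-T_i(v_i)]$. If $\rho_i\ge\eta_1$, the iteration is \emph{successful} and $x_{i+1}=R(v_i)$. Otherwise $x_{i+1}=x_i$.
\item Choose $\alpha_{i+1}$ in $[\max\{\alpha_{\min},\gamma_1\alpha_i\},\alpha_i]$ if $\rho_i\ge\eta_2$, in $[\alpha_i,\gamma_2\alpha_i]$ if $\eta_1\le\rho_i<\eta_2$, and in $[\gamma_2\alpha_i,\gamma_3\alpha_i]$ if $\rho_i<\eta_1$.
\end{enumerate}
A \emph{run} is any sequence obeying these rules, stopped only if it meets an exactly stationary point of the relevant order. Before such a point, $v=0$ violates \eqref{eq:model}, so $v_i\ne0$ and $\rho_i$ is defined. We bound the number of indices in the whole run at which the stopping test fails. This bounds the stopping time, and hence the number of oracle calls.

\subsection{First-Order Guarantees}

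The first lemma is the usual analysis of adaptive regularization \cite{Birgin,Agarwal,GL}. We include a proof because we allow any retraction.

\begin{lemma}[Step Inequalities]\label{lem:steps}
There are $B\ge1$ and $U$ such that every run with iterates in $\cX$ has at most $U$ consecutive unsuccessful iterations, and every successful iteration satisfies
\[
f(x_i)-f(x_{i+1})\ge B^{-1}\|v_i\|^{p+1},\qquad \|\grad f(x_{i+1})\|\le B\|v_i\|^p.
\]
In second-order mode, it also satisfies $\lmin[\hess f(x_{i+1})]\ge-B\|v_i\|^{p-1}$.
\end{lemma}

\begin{proof}
The first condition in \eqref{eq:model} gives
\[
\frac{\alpha_i}{p+1}\|v_i\|^{p+1}\le f(x_i)-T_i(v_i)\le C\sum_{j=1}^p\|v_i\|^j.
\]
Since $\alpha_i\ge\alpha_{\min}$, this proves the decrease inequality and shows that $\|v_i\|\le C$. All segments $[0,v_i]$ therefore lie in one compact subset of $\cT\cM$, and Taylor's theorem gives
\[
\|D^j\hat f_{x_i}(v_i)-D^jT_i(v_i)\|\le C\|v_i\|^{p+1-j},\qquad j=0,1,2.
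\]
The case $j=0$ yields $|1-\rho_i|\le C/\alpha_i$, so $\alpha_i\le\max\{\alpha_0,\gamma_3C/(1-\eta_2)\}$. Each unsuccessful iteration multiplies $\alpha_i$ by at least $\gamma_2$, which gives $U$.

The cases $j=1,2$ and \eqref{eq:model} give $\|D\hat f_{x_i}(v_i)\|\le C\|v_i\|^p$ and, in second-order mode, $\lmin[D^2\hat f_{x_i}(v_i)]\ge-C\|v_i\|^{p-1}$. Let $J$ be the differential of $R|_{\cT_{x_i}\cM}$ at $v_i$. If $\|v_i\|\le c$, its singular values lie in $[1/2,2]$. At a successful iteration, the chain rule gives
\begin{align*}
D\hat f_{x_i}(v_i)[u]&=\langle\grad f(x_{i+1}),Ju\rangle,\\
D^2\hat f_{x_i}(v_i)[u,u]&=\langle\hess f(x_{i+1})Ju,Ju\rangle+\cO(\|\grad f(x_{i+1})\|\,\|u\|^2).
\end{align*}
This proves the remaining inequalities when $\|v_i\|\le c$. When $\|v_i\|>c$, they hold because the gradient and Hessian are bounded on $\cX$.
\end{proof}

Call a successful iteration an \emph{$s$-step} if $s/2<\|v_i\|\le s$, and call $x_{i+1}$ its \emph{landing point}. Let $N(s)$ be the number of $s$-steps. Summing the decreases gives the classical estimate
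\begin{equation}\label{eq:classical}
\#\{i\text{ successful}:\|v_i\|>s/2\}\le Cs^{-(p+1)}.
\end{equation}
In particular, only small $s$ need further attention. The next lemma is a local version of this estimate.

\begin{lemma}[Steps-per-Ball Bound]\label{lem:ball}
Let $s$ be small, $t=Bs^p$, and $0<\ell\le t^{1/(k-1)}$. The number of $s$-steps that land in a given ball of radius $\ell$ is at most $C(1+\ell/s)$.
\end{lemma}

\begin{proof}
Work in one of finitely many charts covering $\cX$. Let $P$ be the Taylor polynomial of degree $k-1$ of $f$ at the center of the ball. On the ball,
\[
\|\nabla f-\nabla P\|\le C\ell^{k-1}\le Ct,\qquad |f-P|\le C\ell^k\le Ct\ell.
\]
By Lemma~\ref{lem:steps}, $\|\nabla P\|\le Ct$ at each landing point. Proposition~\ref{prop:poly}(1) then places the values of $f$ at these points in $C$ intervals of length $Ct\ell$. These values are $cs^{p+1}$ apart, since two $s$-steps $i<j$ satisfy $f(x_{i+1})\ge f(x_j)\ge f(x_{j+1})+B^{-1}(s/2)^{p+1}$. Their number is thus at most $C(1+t\ell/s^{p+1})$.
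\end{proof}

The constants in Lemmas~\ref{lem:steps} and~\ref{lem:ball} and in \eqref{eq:classical} are uniform over any family of objectives that is bounded in $C^k$ on compact sets. We use this in Section~\ref{sec:tilt}. We now cover the set
\[
Z(t)=\{x\in\cX:\|\grad f(x)\|\le t\}.
\]

\begin{lemma}[Near-Critical Covering Bound]\label{lem:critical}
For small $t$ and $h=t^{1/(k-1)}$, we have $\Cov(Z(t),h)\le Ch^{-m}$.
\end{lemma}

\begin{proof}
Let $z\in\cX$ be a critical point of nullity $d\le m$. Choose coordinates $(u,y)\in\bbR^d\times\bbR^{n-d}$ centered at $z$ in which $D^2f(0)=0\oplus H_0$ with $H_0$ invertible. The implicit function theorem gives a $C^{k-1}$ map $\psi$ with $\psi(0)=0$ and $\nabla_yf(u,\psi(u))=0$. Take a small product of balls $W_z$ that contains the graph of $\psi$ over its first factor and on which $\|D_y^2f-H_0\|\le1/(2\|H_0^{-1}\|)$. Integrating $D_y^2f$ from $\psi(u)$ to $y$ shows that
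\begin{equation}\label{eq:graph}
\|y-\psi(u)\|\le C\|\nabla_yf(u,y)\|\le Ct\qquad\text{on }Z(t)\cap W_z.
\end{equation}
(If $d=n$, there is no variable $y$.) Since $\psi$ is Lipschitz and $t\le h$, the set $Z(t)\cap W_z$ is covered by $Ch^{-d}$ balls of radius $h$. By compactness, finitely many $W_z$ cover $Z(t)$ for all small $t$.
\end{proof}

\begin{theorem}[First-Order Complexity Bound]\label{thm:first}
For small $\epsilon_1$, every run with iterates in $\cX$ has at most $C\epsilon_1^{-E_1}$ indices $i$ with $\|\grad f(x_i)\|>\epsilon_1$.
\end{theorem}

\begin{proof}
Put $h=(Bs^p)^{1/(k-1)}$, so that $h\ge s$ for small $s$. Lemmas~\ref{lem:ball} and~\ref{lem:critical} give $N(s)\le Ch^{1-m}/s$. Together with \eqref{eq:classical}, this yields $N(s)\le Cs^{-pE_1}$. Summing over dyadic lengths, we obtain
\begin{equation}\label{eq:long}
\#\{i\text{ successful}:\|v_i\|>s\}\le Cs^{-pE_1}.
\end{equation}
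Each iterate is $x_0$ or the landing point of the latest successful step, and each of these accounts for at most $U+1$ indices. A step that lands where the gradient norm exceeds $\epsilon_1$ is longer than $(\epsilon_1/B)^{1/p}$. Now apply \eqref{eq:long}.
\end{proof}

\subsection{Second-Order Guarantees}

Estimate \eqref{eq:long} alone gives the second-order exponent $pE_1/(p-1)$, which is not sharp in general. To do better, we show that nearly critical points with a large Hessian are as sparse as a controlled number of hypersurfaces. We begin in one variable.

\begin{lemma}[Transversal Near-Zeros]\label{lem:line}
Let $l\ge2$ and $\varphi\in C^l(\bbR)$ with $|\varphi^{(l)}|\le1$. For $0<w\le1$ and $\Lambda>0$, the set
\[
E=\{x\in[-2,2]:|\varphi'(x)|\ge w^{l-1},\ |\varphi(x)|\le\Lambda|\varphi'(x)|\}
\]
has measure at most $C(l)\Lambda/w$.
\end{lemma}

\begin{proof}
Split $[-2,2]$ into $\cO(1/w)$ intervals of length at most $w/4$. On each, a Taylor polynomial $P$ of degree $l-2$ satisfies $|\varphi'-P|\le w^{l-1}/4$. There, $E$ lies in $\{|P|\ge3w^{l-1}/4\}$. This set has at most $2l$ components, and $\varphi'/P\in[2/3,4/3]$ on each. If $x<x'$ are points of $E$ in one component, then
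\[
\frac23\int_x^{x'}|P|\le|\varphi(x')-\varphi(x)|\le\frac83\Lambda\max_{[x,x']}|P|.
\]
Equivalence of norms on polynomials of bounded degree gives $\int_x^{x'}|P|\ge c(l)(x'-x)\max_{[x,x']}|P|$. Hence $x'-x\le C(l)\Lambda$.
\end{proof}

\begin{theorem}[Saddle Covering Theorem]\label{thm:saddle}
Let $k\ge3$, and let $g\in C^k(\bbR^d)$ have all partial derivatives of order $k$ bounded by $1$. For $h,w\in(0,1]$, the set
\[
S=\{u\in[-1,1]^d:\|\nabla g(u)\|\le h^{k-1},\ \|D^2g(u)\|\ge w^{k-2}\}
\]
satisfies $\Cov(S,h)\le C(d,k)\,h^{1-d}/w$.
\end{theorem}

\begin{proof}
The claim is trivial if $h>w$, so let $h\le w$. Fix $u\in S$ and put
\[
A=\max_{2\le|\beta|\le k-1}h^{|\beta|}|\partial^\beta g(u)|.
\]
Let $\beta$ attain the maximum, and set $j=|\beta|$. The Hessian condition gives $A\ge h^2w^{k-2}/d\ge h^k/d$. Hence each partial derivative of order $i\in\{1,\dots,k-1\}$ is at most $dAh^{-i}$ at $u$, and each one of order $k$ is at most $dAh^{-k}$ everywhere. By Taylor's theorem, every partial derivative of order $i\in\{1,\dots,k\}$ is at most $CAh^{-i}$ within distance $h$ of $u$.

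Taking $i=j+1$ shows that $|\partial^\beta g|\ge Ah^{-j}/2$ within distance $ch$ of $u$, where $c=c(d,k)\le1/2$. Write $\partial^\beta=\partial_q\partial^{\beta'}$ with $|\beta'|=j-1\ge1$. On this smaller ball,
\begin{equation}\label{eq:transversal}
|\partial^{\beta'}g|\le Ch\,|\partial_q\partial^{\beta'}g|,\qquad
|\partial_q\partial^{\beta'}g|\ge\frac{h^{2-j}w^{k-2}}{2d}\ge\left(\frac w{2d}\right)^{k-j}.
\end{equation}
Apply Lemma~\ref{lem:line}, with $l=k-j+1$, to $\partial^{\beta'}g$ on each line in the $q$-th coordinate direction. By Fubini's theorem, the points of $[-2,2]^d$ satisfying \eqref{eq:transversal} have volume at most $Ch/w$. There are finitely many pairs $(q,\beta')$, so the $ch$-neighborhood of $S$ has volume at most $Ch/w$. A maximal $h$-separated subset of $S$ therefore has at most $Ch^{1-d}/w$ points.
\end{proof}

We next transfer this theorem to the kernel of the Hessian.

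\begin{lemma}[Near-Saddle Covering Bound]\label{lem:nearsaddle}
Let $k\ge3$. There are $\mu_0,c_0>0$ such that, for $0<\mu\le\mu_0$, $0<t\le c_0\mu$, and $h=t^{1/(k-1)}$,
\[
\Cov\big(\{x\in Z(t):-\mu_0\le\lmin[\hess f(x)]\le-\mu\},\,h\big)\le Ch^{1-m}\mu^{-\frac1{k-2}}.
\]
\end{lemma}

\begin{proof}
We use the neighborhoods $W_z$ from Lemma~\ref{lem:critical}, shrinking them before choosing a finite cover. If $H_0$ has a negative eigenvalue, then $\lmin[\hess f]$ is below a negative constant on $W_z$. For small $\mu_0$, such a neighborhood contributes nothing. The same holds if $d=0$ and $H_0\succ0$.

In the remaining case, $d\ge1$ and $D_y^2f\succ0$ on $W_z$. Put $g(u)=f(u,\psi(u))$. Its gradient $\nabla g(u)=\nabla_uf(u,\psi(u))$ is $C^{k-1}$, so $g$ is $C^k$. By \eqref{eq:graph}, $\|\nabla g(u)\|\le Ct$ for $(u,y)\in Z(t)\cap W_z$.

The matrix $D^2g(u)$ is the Schur complement of $D_y^2f$ in $D^2f(u,\psi(u))$. Hence $\lmin[D^2f(u,\psi(u))]\ge-\|D^2g(u)\|$. Moving to $(u,y)$ changes the coordinate Hessian by $\cO(t)$, and the Christoffel term in the Riemannian Hessian is also $\cO(t)$. Thus
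\[
\lmin[\hess f(u,y)]\ge-C(\|D^2g(u)\|+t).
\]
For small $c_0$, every point of the set in question has $\|D^2g(u)\|\ge c\mu$. Extend $g$ by a cutoff and divide it by a large constant. Theorem~\ref{thm:saddle} then covers the corresponding $u$ by $Ch^{1-d}\mu^{-1/(k-2)}$ balls of radius $h$. By \eqref{eq:graph}, each lifts to a set of diameter at most $Ch$.
\end{proof}

\begin{theorem}[Second-Order Complexity Bound]\label{thm:second}
Let $p\ge2$. For small $\epsilon_1$ and $\epsilon_2$, every second-order run with iterates in $\cX$ has at most
\[
C\left(\epsilon_1^{-E_1}+\epsilon_2^{-E_2}\right)
\]
indices $i$ at which $x_i$ is not $(\epsilon_1,\epsilon_2)$-stationary.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:first} and the bound $U$, it suffices to count the successful steps that land where $\lmin[\hess f]<-\epsilon_2$. Each is longer than $s_*=(\epsilon_2/B)^{1/(p-1)}$. If $m=1$ or $m>k$, then $E_2=pE_1/(p-1)$ and \eqref{eq:long} finishes the proof.

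Let $2\le m\le k$, and put $s_1=(c_0\epsilon_2/B)^{1/p}$. By \eqref{eq:long}, at most $C\epsilon_2^{-E_1}\le C\epsilon_2^{-E_2}$ steps are longer than $s_1$. For $s\le s_1$, an $s$-step lands in $Z(t)$ with $t=Bs^p\le c_0\epsilon_2$. Its landing point also has $\lmin[\hess f]\ge-Bs^{p-1}\ge-\mu_0$. By Lemmas~\ref{lem:ball} and~\ref{lem:nearsaddle}, the number of $s$-steps to be counted is at most
\[
Ch^{1-m}\epsilon_2^{-\frac1{k-2}}\cdot\frac hs\le C\epsilon_2^{-\frac1{k-2}}\,s^{-1-\frac{p(m-2)}{k-1}},\qquad h=t^{\frac1{k-1}}.
\]
The sum over $s=2^{-j}s_1\ge s_*$ is geometric and is at most $C\epsilon_2^{-E_2}$.
\end{proof}

\section{Sharp-Rate Theory, Part II: A Random Tilt}\label{sec:tilt}

This section removes the gap between $E_2$ and $E_1$ when $m\le k$. At tolerance $\epsilon$, that gap comes from long stretches of the run on which the gradient is far smaller than $\epsilon$. We show that a random perturbation of size $\epsilon$ confines such points to a few very small balls.

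Fix a smooth embedding $\iota:\cM\to\bbR^d$, such as the defining embedding of a Stiefel manifold. Let $L\ge1$ bound the norms of the gradient and Hessian of $\langle a,\iota\rangle$ on $\cX$ for all $a\in[-1,1]^d$.

\begin{definition*}[Tilted $p$-RAR]
Given $\epsilon>0$, set $\delta=\epsilon/(2L)$ and draw $a$ uniformly from $[-1,1]^d$. Run $p$-RAR in second-order mode on
\[
f_a=f+\delta\langle a,\iota\rangle,
\]
and return the first $(\epsilon/2,\epsilon/2)$-stationary point of $f_a$.
\end{definition*}

\noindent Any output in $\cX$ is $(\epsilon,\epsilon)$-stationary for $f$. The method needs no knowledge of $k$ or $m$, and one oracle call for $f_a$ costs one call for $f$. Write $Z_a(t)=\{x\in\cX:\|\grad f_a(x)\|\le t\}$.

\begin{lemma}[Tilted Covering Bound]\label{lem:tilt}
Let $k\ge3$, let $\delta$ be small, and put $h=\delta^{1/(k-1)}$. For every $0<t\le\delta$,
\[
\mathbb E\,\Cov\big(Z_a(t),\,ht/\delta\big)\le Ch^{-m}.
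\]
\end{lemma}

\begin{proof}
The covering numbers below are upper semicontinuous in $a$, hence measurable. We have $Z_a(t)\subseteq Z(2L\delta)$. By Lemma~\ref{lem:critical}, this set is covered by $Ch^{-m}$ closed balls of radius $h$ that do not depend on $a$. It suffices to bound by $C$ the expected covering number of the part of $Z_a(t)$ in one such ball.

Finitely many charts, each consisting of $n$ of the coordinates of $\iota$, cover $\cX$. For small $\delta$, our ball lies well inside one of them. Split $a=(a',a'')$ accordingly, and condition on $a''$. In this chart $f_a(x)=g(x)+\delta\langle a',x\rangle$, where $g$ is bounded in $C^k$ and $a'$ is uniform on $[-1,1]^n$.

Let $z$ be the center of the ball, and set $G(u)=\delta^{-1}\nabla g(z+hu)$ for $\|u\|\le C$. Then $\|D^{k-1}G\|\le Ch^{k-1}/\delta=C$. Thus $G$ differs from its Taylor polynomial $P$ of degree $k-2$ by a map that is bounded by $C$ and $C$-Lipschitz. Put $\sigma=t/\delta$. A point $z+hu$ of $Z_a(t)$ satisfies
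\begin{equation}\label{eq:fiber}
\|G(u)+a'\|\le C\sigma,
\end{equation}
and in particular $\|P(u)\|\le C$.

By Proposition~\ref{prop:poly}(2), the set $\{u:\|u\|\le C,\ \|P(u)\|\le C\}$ splits into $C\sigma^{-n}$ pieces on each of which both $u$ and $P(u)$ vary by less than $\sigma$. The pieces do not depend on $a'$, and $G$ varies by at most $C\sigma$ on each. A given piece can therefore contain a solution of \eqref{eq:fiber} only if $a'$ lies in a fixed ball of radius $C\sigma$. This has probability at most $C\sigma^n$. The expected number of such pieces is at most $C$, and each corresponds to a subset of $\cM$ of diameter at most $Ch\sigma$.
\end{proof}

\begin{theorem}[Second-Order Stationarity at the First-Order Price]\label{thm:tilt}
Let $p\ge2$ and $m\le k$. Suppose that the iterates of tilted $p$-RAR always lie in $\cX$, as they do when $\cX=\cM$ is compact. For small $\epsilon$, the method returns an $(\epsilon,\epsilon)$-stationary point of $f$ within $Y(a)$ iterations, whatever admissible steps it takes, where
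\[
\mathbb E\,Y\le C\left(\epsilon^{-E_1}+\epsilon^{-\frac m{k-1}}\log\frac1\epsilon\right).
\]
This is $\cO(\epsilon^{-E_1})$ if $k>p+1$, and $\cO(\epsilon^{-E_1}\log(1/\epsilon))$ if $k=p+1$. The bound $\cO(\epsilon^{-(p+1)/(p-1)})$ on the number of iterations also holds for every $a$.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:steps} and~\ref{lem:ball} and estimate \eqref{eq:classical} apply to all $f_a$ with common constants. It suffices to count the successful steps longer than $s_*=(\epsilon/(2B))^{1/(p-1)}$, and \eqref{eq:classical} gives the last assertion. For the expectation bound, we sum over dyadic $s\ge s_*$, writing $t=Bs^p$.

If $t>\delta$, then $Z_a(t)\subseteq Z(2Lt)$. Lemmas~\ref{lem:ball} and~\ref{lem:critical} give $N(s)\le Cs^{-pE_1}$, as in Theorem~\ref{thm:first}. These lengths contribute at most $C\delta^{-E_1}$.

If $t\le\delta$, put $h=\delta^{1/(k-1)}$ and $\ell=ht/\delta$. Then $\ell\le h(t/\delta)^{1/(k-1)}=t^{1/(k-1)}$, so Lemma~\ref{lem:ball} gives
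\[
N(s)\le C\Cov(Z_a(t),\ell)\left(1+\frac{hs^{p-1}}{\delta}\right).
\]
The right side depends on $a$ but not on the run. There are $\cO(\log(1/\epsilon))$ dyadic lengths in $[s_*,(\delta/B)^{1/p}]$, and the terms $s^{p-1}$ sum geometrically because $p\ge2$. By Lemma~\ref{lem:tilt}, the expected sum of the right sides is at most
\[
Ch^{-m}\left(\log\frac1\epsilon+h\delta^{-1/p}\right)=C\left(\delta^{-\frac m{k-1}}\log\frac1\epsilon+\delta^{-E_1}\right).
\]
Finally, $m/(k-1)\le E_1$, with equality only when $k=p+1$.
\end{proof}

Unequal tolerances are handled by taking $\epsilon=\min\{\epsilon_1,\epsilon_2\}$. Choosing $m=n$ and $k$ large in Theorems~\ref{thm:second} and~\ref{thm:tilt} gives a statement with no assumption on the critical points.

\begin{corollary}[Smooth Objectives]\label{cor:smooth}
Let $\cM$ be compact, $f\in C^\infty(\cM)$, $p\ge2$, and $\xi>0$. Then $p$-RAR finds an $(\epsilon_1,\epsilon_2)$-stationary point in $\cO(\epsilon_1^{-1/p-\xi}+\epsilon_2^{-1/(p-1)-\xi})$ iterations. Tilted $p$-RAR finds one in $\cO(\min\{\epsilon_1,\epsilon_2\}^{-1/p-\xi})$ expected iterations.
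\end{corollary}

\section{Sharp-Rate Theory, Part III: Matching Lower Bounds}\label{sec:lower}

This section shows that the exponents of Section~\ref{sec:upper} are exact. We first prove that $p$-RAR can follow any sufficiently regular Euclidean steepest-descent curve. We then construct curves that take a long time to follow. The runs we exhibit use the freedom allowed by \eqref{eq:model}, and they exist for every $\theta>0$.

\subsection{From Descent Curves to Runs}

\begin{definition*}[Slow Path]
A slow path of $F\in C^{p+1}(\bbR^m)$ is a bounded solution $\gamma:[0,T)\to\bbR^m$ of $\gamma'=-\nabla F/\|\nabla F\|$, with $T\le\infty$, along which $\nabla F\ne0$, $\nabla F\to0$ as $t\to T$, and
\begin{equation}\label{eq:slow}
\|D^2F\|\le A\|\nabla F\|^{\frac{p-1}p}
\end{equation}
for a constant $A$. It is a \emph{ridge} if it also satisfies
\begin{equation}\label{eq:ridge}
\lmin[D^2F]\le-\|\nabla F\|/A.
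\end{equation}
Its \emph{clock} is $\tau(t)=\int_0^t\|\nabla F(\gamma(t'))\|^{-1/p}\,dt'$.
\end{definition*}

\begin{lemma}[Path-to-Run Conversion]\label{lem:shadow}
Let $\gamma$ be a slow path of $F$. Fix any $\cM$ with $n\ge m$, any retraction, and any parameters. There are a function $f$ on $\cM$ as smooth as $F$, an infinite run on $f$, and times $0=t_0<t_1<\dots<T$ such that
\[
\tau(t_i)\le i,\qquad\|\grad f(x_i)\|\ge c\|\nabla F(\gamma(t_i))\|.
\]
For a ridge, also $\lmin[\hess f(x_i)]\le c\,\lmin[D^2F(\gamma(t_i))]$. If $p\ge2$, the run is valid in both modes. It lies in a compact set in which every critical point has nullity at most $m$.
\end{lemma}

\begin{proof}
Choose coordinates $(u,y)\in\bbR^m\times\bbR^{n-m}$ in which the metric is the identity at the origin. Fix $\zeta>0$ small in terms of $p$ and $\theta/\alpha_0$. Replace $F$ and $\gamma$ by $\sigma F(\cdot/\sigma)$ and $\sigma\gamma(\cdot/\sigma)$. This preserves gradients, divides Hessians by $\sigma$, and multiplies the clock by $\sigma$. Fix $\sigma$ so small that the metric is within $\zeta$ of the identity near $(\gamma,0)$. On a ridge, \eqref{eq:ridge} lets us also make the Christoffel term in the Hessian of $F(u)+\|y\|^2$ at most $|\lmin[D^2F]|/2$.

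Let $f=\delta\chi\cdot(F(u)+\|y\|^2)$, where $\chi$ is a fixed cutoff equal to $1$ near the closure of $(\gamma,0)$. For iterates $x_i=(\gamma(t_i),0)$, the assertions about gradients, Hessians, and nullity now hold. It remains to choose the $t_i$. Below, $o(1)$ refers to $\delta\to0$, uniformly in $t_i$ and in $\alpha_i\in[\alpha_{\min},\alpha_0]$.

Put $\omega(t)=\|\nabla F(\gamma(t))\|^{1/p}$. It is bounded, it is Lipschitz by \eqref{eq:slow}, and it tends to $0$ at $T$. Set
\[
s=(\delta/\alpha_i)^{1/p}\omega(t_i),\qquad t_{i+1}=t_i+s,\qquad e=(\gamma'(t_i),0).
\]
Since $s=o(\omega(t_i))$, we have $t_{i+1}<T$ and $\omega=(1+o(1))\omega(t_i)$ on $[t_i,t_{i+1}]$. By \eqref{eq:slow}, $\nabla F$ varies by $o(\omega(t_i)^p)$ on this interval. Thus $x_{i+1}-x_i=s(e+o(1))$. The inverse function theorem gives $v_i=s(e+o(1))$ with $R(v_i)=x_{i+1}$, and the differential of $R|_{\cT_{x_i}\cM}$ at $v_i$ is $I+o(1)$.

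We have $\delta\omega(t_i)^p=\alpha_is^p$ and $\delta\omega(t_i)^{p-1}=o(s^{p-1})$. The chain rule and \eqref{eq:slow} therefore give
\begin{gather*}
\hat f_{x_i}(v_i)-f(x_i)=-\alpha_is^{p+1}(1+o(1)),\\
\nabla\hat f_{x_i}(v_i)=-\alpha_is^p(e+o(1)),\qquad \lmin[D^2\hat f_{x_i}(v_i)]\ge-o(s^{p-1}).
\end{gather*}
Because $\|D^{p+1}\hat f_{x_i}\|=\cO(\delta)$ on $[0,v_i]$, the same three estimates hold for $T_i$. At $v_i$, the regularizer has value $\frac{\alpha_i}{p+1}s^{p+1}(1+\cO(\zeta)+o(1))$, gradient $\alpha_is^p(e+\cO(\zeta)+o(1))$, and a positive semidefinite Hessian.

Hence \eqref{eq:model} holds for small $\delta$, and $\rho_i=1+o(1)\ge\eta_2$. The step is accepted and $\alpha_{i+1}\in[\alpha_{\min},\alpha_0]$, so the construction continues. Each step advances the clock by $o(1)$, which is at most $1$ even after undoing the rescaling.
\end{proof}

\subsection{Self-Similar Slow Paths}

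Work in $\bbR^d$, with $Q=(-1,1)^d$ and first coordinate vector $e$. We use two profiles: the \emph{flat} profile $H(u)=-u_1$ and, for $d\ge2$ and $p\ge2$, the \emph{ridge} profile $H(u)=-u_1-u_d^2$. In both cases $D^kH=0$.

A \emph{track} is a function $F\in C^\infty(\bbR^d)$ that equals $H$ outside $Q$ and whose steepest-descent curve from $-e$ reaches $e$ without leaving $\bar Q$ or meeting a critical point. The function $H$ is itself a track. Along the curve, we call $\|\nabla F\|$ the \emph{defect} in the flat case, and $-\lmin[D^2F]$ the defect in the ridge case. The clock of a track is the integral of $\|\nabla F\|^{-1/p}$ along its curve.

Fix a real number $\kappa\in(k,k+1)$, and put $\beta=(\kappa-1)/p-1>0$. A \emph{copy} of $F$ at scale $\ell\le1$ is a function $\text{const}+\ell^\kappa F((\cdot-z)/\ell)$. Passing to a copy multiplies
\begin{equation}\label{eq:scaling}
D^jF\ \text{ by }\ \ell^{\kappa-j},\qquad
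\frac{\|D^2F\|}{\|\nabla F\|^{(p-1)/p}}\ \text{ by }\ \ell^\beta,\qquad
\frac{-\lmin[D^2F]}{\|\nabla F\|}\ \text{ by }\ \ell^{-1},
\end{equation}
and it multiplies the clock by $\ell^{-\beta}$. The next lemma supplies a track that threads many small copies of $H$. Its proof is a gluing argument, given in Appendix~\ref{app}.

\begin{lemma}[Generating Track]\label{lem:generator}
There is $c_d\in(0,1]$ with the following property. For small $r>0$ and $K=\lfloor c_dr^{-\min\{d,k\}}\rfloor$, there are disjoint cubes $Q_l=z_l+r\bar Q\subset Q$, $1\le l\le K$, and a track $\phi$ such that:
\begin{enumerate}
\item on $Q_l$, we have $\phi=\text{\rm const}+r^\kappa H((\cdot-z_l)/r)$;
\item the curve of $\phi$ meets $Q_1,\dots,Q_K$ in this order, and meets $Q_l$ exactly in $z_l+[-r,r]e$;
\item the defect is positive along the curve.
\end{enumerate}
\end{lemma}

For tracks $F_1,\dots,F_K$, define
\[
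\phi[F_1,\dots,F_K]=\phi+r^\kappa\sum_{l=1}^K(F_l-H)\big((\cdot-z_l)/r\big).
\]
This is again a track. It is a copy of $F_l$ on $Q_l$, and it agrees with $\phi$ to all orders outside the interiors of the cubes. Its curve is that of $\phi$, with each segment $z_l+[-r,r]e$ replaced by a copy of the curve of $F_l$.

Write $\mathcal SF=\phi[F,\dots,F]$. Then $\mathcal S^aF$ consists of $K^a$ copies of $F$ at scale $r^a$, together with parts of copies of $\phi$ at scales $r^j$, $0\le j<a$. In the rest of this section, constants may depend on $r$ and $\kappa$.

\begin{lemma}[Hard Tracks]\label{lem:hard}
Let $0<E<E_1$ in the flat case. Let $m\ge2$ and $0<E<E_2$ in the ridge case. Put $q=r^{\kappa-1}$ and $q=r^{\kappa-2}$, respectively. For suitable $r$ and $\kappa$, there are tracks $G_0,G_1,\dots$ in $\bbR^m$ such that, uniformly in $a$:
\begin{enumerate}
\item $\|D^kG_a\|\le C$;
\item \eqref{eq:slow} holds along the curve of $G_a$, and so does \eqref{eq:ridge} in the ridge case;
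\item the defect is at least $cq^a$, and the clock is at least $cq^{-aE}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $K=r^{-D_d}$ for the number of cubes in dimension $d$. Then $D_d\to\min\{d,k\}$ as $r\to0$.

In the flat case, take $G_a=\mathcal S^aH$. Items 1 and 2 and the defect bound follow from \eqref{eq:scaling}, since the curve of $\phi$ is compact. The copies of $H$ contribute $2K^ar^{-a\beta}$ to the clock. This suffices, because
\[
\frac{D_m+\beta}{\kappa-1}=\frac1p+\frac{D_m-1}{\kappa-1}\longrightarrow E_1\qquad(r\to0,\ \kappa\to k).
\]

In the ridge case, we refine $a$ times in dimension $m$ and then $b$ more times within the crest of the ridge. Let $\Psi_b$ be the flat track $\mathcal S^bH$ in $\bbR^{m-1}$, built with the same $r$ and $\kappa$. For $u=(u',u_m)$, set
\[
V_b(u)=-u_1-u_m^2+\chi(u_m)\big(\Psi_b(u')+u_1\big),
\]
where $\chi\in C_c^\infty(-1,1)$ equals $1$ near $0$. The function $\Psi_b+u_1$ vanishes outside $(-1,1)^{m-1}$ and has bounded $k$-th derivatives, so it is bounded in $C^k$ uniformly in $b$. Thus $V_b$ is a ridge track with $\|D^kV_b\|\le C$. Its curve is that of $\Psi_b$, placed in $\{u_m=0\}$. Along this curve,
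\[
cr^{b(\kappa-1)}\le\|\nabla V_b\|\le C,\qquad\|D^2V_b\|\le C,\qquad\lmin[D^2V_b]\le-2.
\]
Take $G_a=\mathcal S^aV_b$ with
\[
b=\lfloor\nu a\rfloor,\qquad\nu=\frac{p\beta}{(\kappa-1)(p-1)},\qquad\text{so that}\quad1+\nu=\frac{p(\kappa-2)}{(\kappa-1)(p-1)}.
\]
On the copies of $V_b$, the first ratio in \eqref{eq:scaling} is at most $Cr^{a\beta-b(\kappa-1)(p-1)/p}\le C$. The other parts of items 1 and 2, and the defect bound, follow directly from \eqref{eq:scaling} and Lemma~\ref{lem:generator}(3).

The clock is at least $2r^{-aD_m-bD_{m-1}-(a+b)\beta}\ge cq^{-aE'}$, where
\[
E'=\frac{D_m+\nu D_{m-1}+(1+\nu)\beta}{\kappa-2}
=\frac1{p-1}+\frac{D_m-D_{m-1}}{\kappa-2}+\frac{p(D_{m-1}-1)}{(p-1)(\kappa-1)}.
\]
As $r\to0$ and $\kappa\to k$, this tends to $E_2$, both for $2\le m\le k$ and for $m>k$.
\end{proof}

We now join these tracks into one objective that is hard at all small tolerances. For $k=\infty$, set $E_1=1/p$ and $E_2=1/(p-1)$.

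\begin{theorem}[Exactness of the Exponents]\label{thm:lower}
Fix $p\ge1$, $k\in\{p+1,p+2,\dots,\infty\}$, $1\le m\le n$, and $\xi>0$. For every $n$-dimensional $\cM$, every retraction, and every choice of parameters, each statement below holds for some $f\in C^k(\cM)$ and some run. The run lies in a compact set whose critical points have nullity at most $m$.
\begin{enumerate}
\item For all small $\epsilon$, $\|\grad f(x_i)\|\le\epsilon$ implies $i\ge\epsilon^{-E_1+\xi}$.
\item If $p\ge2$ and $m\ge2$: the run is in second-order mode and, for all small $\epsilon$, $\lmin[\hess f(x_i)]\ge-\epsilon$ implies $i\ge\epsilon^{-E_2+\xi}$.
\end{enumerate}
\end{theorem}

\begin{proof}
First let $k$ be finite. Use flat tracks for the first statement and ridge tracks for the second, with $E$ within $\xi/2$ of the target exponent. Put $P_j=\phi[G_{j^2},H,\dots,H]$ and $\pi(u)=z_2+ru$, and define
\[
F=H+\sum_{j\ge0}r^{j\kappa}(P_j-H)\circ\pi^{-j}.
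\]
The functions $P_j-H$ vanish outside $Q$ and are uniformly bounded in $C^k$. The $j$-th term thus has $C^k$ norm at most $Cr^{j(\kappa-k)}$, so $F\in C^k$. By induction, the sum through index $j$ is a copy of $P_j$ on $\pi^j(\bar Q)$. The later terms vanish to all orders outside $\pi^{j+1}(Q)$.

The descent curve of $F$ from $-e$ therefore consists of stages $j=0,1,\dots$. Stage $j$ is the image under $\pi^j$ of the curve of $P_j$ from $-e$ to $\pi(-e)$. It contains a copy of the curve of $G_{j^2}$ at scale $r^{j+1}$. On stage $j$ we have $\|\nabla F\|\le Cr^{j(\kappa-1)}$. By \eqref{eq:scaling} and Lemma~\ref{lem:hard}, the curve is a slow path, and a ridge in the second case. On stage $j$, the defect is at least $cq^{j^2+j+1}$ and the clock advances by at least $cq^{-j^2E}$.

Apply Lemma~\ref{lem:shadow}. There is $c_1>0$ such that no iterate in stages $0,\dots,j$ passes the test if $c_1q^{j^2+j+1}>\epsilon$. The largest such $j$ satisfies $q^{j^2}=\epsilon^{1+o(1)}$ as $\epsilon\to0$. Any iterate that passes the test then has
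\[
i\ge\tau(t_i)\ge cq^{-j^2E}=\epsilon^{-E+o(1)}.
\]

For $k=\infty$, take $F(u)=\exp(-p/u_1)-u_2^2\exp(-(p-1)/u_1)$ for $u_1>0$, and $F=0$ otherwise. Omit the second term for the first statement. The $u_1$-axis, traversed from $1$ to $0$, has $\|\nabla F\|=pu_1^{-2}\exp(-p/u_1)$. When the second term is present, it also has $\partial_2^2F=-2\exp(-(p-1)/u_1)$. The only other nonzero Hessian entry is $\partial_1^2F=\cO(u_1^{-4}\exp(-p/u_1))$. The axis is thus a slow path, and a ridge in the second case. Its clock at $u_1$ is $\exp((1+o(1))/u_1)$ as $u_1\to0$. Lemma~\ref{lem:shadow} gives both statements.
\end{proof}

In particular, on every compact manifold with $2\le n\le k$, tilted $p$-RAR has a strictly smaller worst-case exponent than $p$-RAR for $(\epsilon,\epsilon)$-stationarity of $C^k$ objectives.

\section{Conclusion and Future Directions}\label{sec:conclusion}

On compact sets, the complexity exponents of $p$-RAR are set by the smoothness of the objective and the nullity of its Hessian. When the nullity does not exceed the smoothness, one random tilt gives second-order stationarity at the first-order rate, up to a logarithm when $k=p+1$. Three questions remain.
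\begin{itemize}
\item \textit{Specific subproblem solvers}: Theorem~\ref{thm:lower} concerns the worst admissible run. It does not exclude better exponents for exact global model minimization or for other algorithms.
\item \textit{The exact tilted exponent}: We have not proved that Theorem~\ref{thm:tilt} is sharp, nor determined the effect of the tilt when $m>k$.
\item \textit{Nullity one}: For $m=1$, we prove $E_2=1/(p-1)$ only as an upper bound, because the ridge construction needs two degenerate directions.
\end{itemize}

\appendix
\section{Appendix to Section~\ref{sec:lower}}\label{app}

\subsection{Proof of the Generating Track Lemma (Lemma~\ref{lem:generator})}

\textit{The curve.} Consider the lanes $[-\frac12,\frac12]\times\{y\}$ with $y\in(4r\mathbb Z)^{d-1}\cap[0,\frac12]^{d-1}$. For $d=1$ there is one lane. List them, starting from $y=0$, so that consecutive lanes are grid neighbors. Drop the last if needed to make their number odd. Traverse them alternately in the directions $e$ and $-e$. Join consecutive lanes by smooth U-turns that lie in the planar strip between their lines and in $\{\frac12\le|u_1|\le\frac58\}$. U-turns on the same side lie over disjoint grid edges, so they do not meet.

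Enter the first lane along the $u_1$-axis. Continue the last lane to $u_1=\frac34$, and return to the axis by $u_1=\frac78$ as a graph over $u_1$. This gives a smooth, properly embedded, unit-speed curve $\Gamma:\bbR\to\bbR^d$ that follows the axis near $\bbR^d\setminus Q$. Place cube centers $4r$ apart on the forward lanes within $|u_1|\le\frac14$. There is room for $c_dr^{-d}$ of them. Keep $K$, numbered in the order of visit.

\textit{The function near the curve.} Let $\Omega$ be the union of the cubes and $\bbR^d\setminus Q$. The set $\Gamma^{-1}(\Omega)$ consists of two rays and $K$ intervals, and $\Gamma'=e$ near it. Choose a smooth $a:\bbR\to\bbR$ with $a'<0$, with $a=H\circ\Gamma$ near the rays, and with $a'=-r^{\kappa-1}$ near the intervals. This is possible because the prescribed drop $2Kr^\kappa$ is less than $H(-e)-H(e)=2$.

In tubular coordinates $u=\Gamma(t)+w$ with $w\perp\Gamma'(t)$, put $\phi_1=a(t)$ in the flat case. In the ridge case, put
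\[
\phi_1=a(t)-b(t)w_d^2-\|\Gamma'(t)-e\|^2\|w\|^2,
\]
where $b>0$ is smooth, equals $1$ near the rays, and equals $r^{\kappa-2}$ near the intervals. Along $\Gamma$ we have $\nabla\phi_1=a'\Gamma'$, so $\Gamma$ is a steepest-descent curve without critical points. In the ridge case, $D^2\phi_1$ is negative in every normal direction where $\Gamma'\ne e$, and in the $d$-th coordinate direction where $\Gamma'=e$.

\textit{Gluing.} Choose a smooth $\phi_0$ that equals $H$ near $\bbR^d\setminus Q$ and equals $\phi_1(z_l)+r^\kappa H((\cdot-z_l)/r)$ near each $Q_l$. Let $\Gamma_0=\Gamma(\bbR)\cap\bar Q$. By construction, $\phi_1=\phi_0$ on an open neighborhood $O$ of $\Gamma_0\cap\Omega$. The closed set $\Omega\setminus O$ is disjoint from the compact set $\Gamma_0$. Hence there is a cutoff $\chi$, supported in the tubular neighborhood, that equals $1$ near $\Gamma_0$ and vanishes on $\Omega\setminus O$. The function $\phi=\phi_0+\chi(\phi_1-\phi_0)$ equals $\phi_0$ on $\Omega$ and $\phi_1$ near $\Gamma_0$. It has all the required properties.\qed

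\begin{thebibliography}{99}
\bibitem{Agarwal} N. Agarwal, N. Boumal, B. Bullins, and C. Cartis. Adaptive regularization with cubics on manifolds. \emph{Math. Program.} 188:85--134, 2021.
\bibitem{ABS} H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. \emph{Math. Program.} 137:91--129, 2013.
\bibitem{Birgin} E. G. Birgin, J. L. Gardenghi, J. M. Mart\'inez, S. A. Santos, and Ph. L. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. \emph{Math. Program.} 163:359--368, 2017.
\bibitem{Carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.} 184:71--120, 2020.
\bibitem{CGT} C. Cartis, N. I. M. Gould, and Ph. L. Toint. Improved second-order evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. arXiv:1708.04044.
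\bibitem{CB} C. Criscitiello and N. Boumal. Efficiently escaping saddle points on manifolds. \emph{NeurIPS}, 2019.
\bibitem{GST} S. Gratton, C.-K. Sim, and Ph. L. Toint. Refining asymptotic complexity bounds for nonconvex optimization methods, including why steepest descent is $o(\epsilon^{-2})$ rather than $\cO(\epsilon^{-2})$. arXiv:2408.09124.
\bibitem{GP} V. Guillemin and A. Pollack. \emph{Differential Topology}. Prentice-Hall, 1974.
\bibitem{GL} D. H. Gutman and G. Lobo. An invitation to higher-order Riemannian optimization: Optimal and implementable methods. arXiv:2601.22126.
\bibitem{Josz} C. Josz. Global convergence of the gradient method for functions definable in o-minimal structures. \emph{Math. Program.} 202:355--383, 2023.
\bibitem{Smale} S. Smale. An infinite dimensional version of Sard's theorem. \emph{Amer. J. Math.} 87:861--866, 1965.
\bibitem{SunBao} Y. Sun and C. Bao. Deterministic query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle. arXiv:2612.44190.
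\bibitem{Vavasis} S. A. Vavasis. Black-box complexity of local minimization. \emph{SIAM J. Optim.} 3:60--80, 1993.
\bibitem{Whitney} H. Whitney. A function not constant on a connected set of critical points. \emph{Duke Math. J.} 1:514--517, 1935.
\bibitem{Yomdin} Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. \emph{Math. Ann.} 264:495--515, 1983.
\bibitem{YC} Y. Yomdin and G. Comte. \emph{Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Mathematics 1834, Springer, 2004.
\bibitem{ZSS} H. Zhou, M. Sugiyama, and T. Suzuki. Finding stationary points under higher-order smoothness: Trapping algorithms and first-order lower bounds. arXiv:2610.02791.
\end{thebibliography}

\end{document}
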